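# How Much Bayes Risk Can a Symmetry Group of Order $k$ Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution function on $\mathbb R^\ell$, $\ell\ge2$, is estimated under weighted squared error loss and a Dirichlet process prior invariant under a group of $k$ Borel transformations. We ask how small the choice of group can make the Bayes risk when the prior guess is fixed. For "balanced" prior guesses, which include all densities on a cube that are bounded above and away from zero, every abstract group of order $k$ has an action with risk $O(k^{-2}(\log k)^{2\ell-3})$. This order is sharp in the worst case over balanced prior guesses. In the plane, with uniform weight, it is exact for each such density and each nondegenerate normal prior guess. Over all nonatomic prior guesses the sharp worst-case exponent is $2\ell-2$. The construction also gives $k$-point sets of star discrepancy $O(k^{-1}(\log k)^{\ell-1})$ for every density on a cube that is bounded above and away from zero.

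*Key words and phrases:* invariant Dirichlet process; Bayes risk; finite group; discrepancy.

## 1. Introduction and Summary

Dalal (1979) modified the Dirichlet process of Ferguson (1973) so that its realizations are invariant under a finite group $\mathcal G$. Hannum and Hollander (1981) gave the resulting Bayes estimator of a distribution function (df) for any group of $k$ transformations of $\mathbb R^\ell$. For a reflection of the line, they compared its risk with that of Ferguson's estimator, which ignores the symmetry. Their comparison suggests an extremal question: given the prior guess, how much can a symmetry of order $k$ be worth?

The Bayes risk is a known multiple of an integrated variance $V(\mathcal G)$. The question therefore concerns the infimum $v_k$ of $V(\mathcal G)$ over groups of order $k$ that preserve the prior guess $Q$. Arbitrary Borel bijections are allowed, and the groups we obtain are not explicit.

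In Section 3 we prove, for $\ell\ge2$, that
$$v_k\le Ck^{-2}(\log k)^{2\ell-3}\tag{1.1}$$
when $Q$ is balanced. Roughly, this means that each binary digit of the first coordinate remains uncertain when the earlier digits and the other coordinates are known. No smoothness is assumed. The orbits are built one digit at a time, so that the errors made at different digits form a martingale.

In Section 4 we show that for every $k$ some balanced $Q$ attains the order (1.1) under uniform weight. Without balance the worst-case exponent is $2\ell-2$, even among densities bounded by 2. In the plane, with uniform weight, $v_k\asymp k^{-2}\log k$ for every nondegenerate normal $Q$ and every density on the square bounded above and away from zero. For $\ell\ge3$ we do not determine the order for an individual $Q$ of these two types, and our extremal prior guesses depend on $k$.

The closest earlier work concerns approximation of a measure by $k$ points. For the uniform distribution the optimal $L^2$ discrepancy has order $k^{-1}(\log k)^{(\ell-1)/2}$; see Roth (1954) for the lower bound and Hickernell (1996) for randomized nets attaining it. For arbitrary measures, Aistleitner, Bilyk and Nikolov (2018) obtained star discrepancy $O(k^{-1}(\log k)^{\ell-1/2})$. Table 1 of Ullrich (2026) records the exponents of $\log k$ for $\ell\ge3$, up to powers of $\log\log k$. It places the $L^2$ exponent in $[\ell-\frac32,\ell-\frac12]$ for arbitrary measures, and in $[\ell-2,\ell-1]$ for densities bounded in $L^2$. Its upper exponent for star discrepancy is $\ell-\frac12$ in both cases. For the smaller class of densities bounded above and away from zero, our results lower the upper exponents to $\ell-\frac32$ in $L^2$ and $\ell-1$ for star discrepancy. A group must also preserve $Q$, so our point sets have to be random and exactly unbiased.

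The lower bound for (1.1) is an entropy argument. Blei, Gao and Li (2007) related the entropy of the class of all dfs to the small ball problem for the Brownian sheet, which was solved by Bilyk, Neumayer and Ullrich (2026) and Wengiel (2026). We need the same amount of entropy inside the balanced class, and we obtain it directly.

Section 2 contains the risk formula and shows that the abstract structure of the group is irrelevant. Throughout, $k\ge2$, and $\lambda$ is Lebesgue measure on $[0,1]^\ell$. Unless stated otherwise, positive constants $c,C$ depend only on $\ell$ and the balance parameter $\theta$.

## 2. An Alternative Description of the Risk

Let $\alpha=aQ$, where $a>0$ and $Q$ is a probability measure on $\mathbb R^\ell$ with df $F_0$. Let $\mathcal G$ be a group of $k$ Borel bijections preserving $Q$. The $\mathcal G$-invariant Dirichlet process is $k^{-1}\sum_gP\circ g^{-1}$, where $P$ is a Dirichlet process with parameter $\alpha$ (Hannum and Hollander, Theorem 2.2). Its df is $F(t)=Pf_t$, where
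$$f_t(x)=k^{-1}\sum_{g\in\mathcal G}1\{gx\le t\}.$$
The loss is $\int(F-\hat F)^2dW$ for a finite measure $W$, and $R$ denotes Bayes risk under the invariant prior. The Bayes estimator (their Theorem 3.1) and Ferguson's estimator are
$$\tilde F_{\mathcal G,n}(t)=\frac{aF_0(t)+\sum_{i=1}^nf_t(X_i)}{a+n},\qquad
\tilde F_n(t)=\frac{aF_0(t)+\sum_{i=1}^n1\{X_i\le t\}}{a+n}.$$
Put $\sigma^2_{\mathcal G}(t)=\operatorname{Var}_Qf_t$, $V(\mathcal G)=\int\sigma_{\mathcal G}^2\,dW$ and $V_1=\int F_0(1-F_0)\,dW$.

**THEOREM 2.1.** *The Bayes risk is $R(\tilde F_{\mathcal G,n})=aV(\mathcal G)/\{(a+1)(a+n)\}$. If $V(\mathcal G)>0$, then*
$$\frac{R(\tilde F_n)}{R(\tilde F_{\mathcal G,n})}=1+\frac{n(a+1)}{a(a+n)}\left(\frac{V_1}{V(\mathcal G)}-1\right).\tag{2.1}$$

PROOF. Write $X_i=g_iZ_i$, where the $Z_i$ are a sample from $P$ and the $g_i$ are independent and uniform on $\mathcal G$. Then $f_t(X_i)=f_t(Z_i)$. Given $P$, the mean squared error of $\tilde F_{\mathcal G,n}(t)$ is
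$$\{a^2(Pf_t-Qf_t)^2+n\operatorname{Var}_Pf_t\}/(a+n)^2.$$
The Dirichlet moment formulas give $E(Pf_t-Qf_t)^2=\sigma^2_{\mathcal G}(t)/(a+1)$ and $E\operatorname{Var}_Pf_t=a\sigma^2_{\mathcal G}(t)/(a+1)$. This proves the first assertion.

Given $P$ and the $Z_i$, the variables $1\{X_i\le t\}-f_t(Z_i)$ are independent and centered. Each has unconditional second moment $F_0(t)(1-F_0(t))-\sigma^2_{\mathcal G}(t)$. Hence the two risks differ by $n(V_1-V(\mathcal G))/(a+n)^2$. ∎

Thus making $V(\mathcal G)$ small reduces the risk and increases the ratio (2.1) for all $a$ and $n\ge1$ at once.

**DEFINITION 2.2.** A *$Q$-design* is a random $k$-tuple $(Z_1,\dots,Z_k)$ with $E\sum_i\delta_{Z_i}=kQ$. Its *discrepancy* is $D(t)=\#\{i:Z_i\le t\}-kF_0(t)$.

**THEOREM 2.3.** *Let $Q$ be nonatomic, let $\Gamma$ be any abstract group of order $k$, and let a $Q$-design be given. For each $\eta>0$ there is a $Q$-preserving group $\mathcal G\cong\Gamma$ of Borel bijections with $|k^2\sigma^2_{\mathcal G}(t)-ED(t)^2|\le\eta$ for all $t$. Consequently*
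$$v_k(Q,W):=\inf_{\mathcal G\cong\Gamma}V(\mathcal G)=k^{-2}\inf_{\text{designs}}\int ED(t)^2\,dW(t),\tag{2.2}$$
*whatever the choice of $\Gamma$.*

PROOF. Index the design by $\Gamma$. Give $\Omega=(\mathbb R^\ell)^\Gamma\times[0,1]\times\Gamma$ the product of its law and two uniform laws. The action $g(z,u,h)=(z,u,gh)$ is free and measure preserving, and $\pi(z,u,h)=z_h$ has law $Q$.

Partition each axis into finitely many points and open intervals, the intervals having marginal mass at most $\delta$. For each $t$, the product cells meeting both $\{x\le t\}$ and its complement have total mass at most $\ell\delta$.

A cell $B$ of positive mass and its preimage $\pi^{-1}(B)$ are nonatomic standard measure spaces of equal mass. Hence they are isomorphic modulo null sets. We obtain a measure preserving Borel isomorphism $\Phi$ from a conull subset of $\Omega$ onto a conull subset of $\mathbb R^\ell$, with $\Phi(\omega)$ and $\pi(\omega)$ in the same cell. Shrink its domain to be $\Gamma$-invariant. Let $g$ act as $\Phi g\Phi^{-1}$ on the image and as the identity elsewhere.

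The tuples $(\Phi(g\omega))_g$ and $(\pi(g\omega))_g$ have different counts in $\{x\le t\}$ with probability at most $k\ell\delta$. Since $|D|\le k$, their mean squared discrepancies differ by at most $k^3\ell\delta$. This proves the first assertion. For (2.2), note also that the orbit of a point drawn from $Q$ is always a $Q$-design. ∎

## 3. Construction of Groups with Small Risk

Let $\ell\ge2$. Write points of $\mathbb R^\ell$ as $(x,y)$ and arguments of dfs as $t=(s,t')$, with $x,s\in\mathbb R$.

**DEFINITION 3.1.** Take a partition of $\mathbb R$ into $r$ intervals, called roots, and repeatedly split every interval into two subintervals, called its children. For $0<\theta\le\frac12$, we say $Q$ is *$\theta$-balanced with $r$ roots* if this can be done so that
$$Q(I'\times A)\ge\theta\,Q(I\times A)$$
for every child $I'$ of every $I$ and every Borel $A\subset\mathbb R^{\ell-1}$. If $r=1$ we say simply that $Q$ is *$\theta$-balanced*.

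An interval of generation $j$ has marginal mass at most $(1-\theta)^j$, so such a $Q$ is nonatomic. For an example, suppose $Q$ has a density between $b_1>0$ and $b_2<\infty$ with respect to a product $\mu_1\otimes\mu_2$ of probability measures, with $\mu_1$ continuous on $\mathbb R$. The dyadic quantile intervals of $\mu_1$ show that $Q$ is $b_1/(2b_2)$-balanced.

Call $\xi$ *$\sigma$-subgaussian* if $Ee^{\omega\xi}\le e^{\omega^2\sigma^2/2}$ for all real $\omega$. Then $E\xi=0$ and $E\xi^2\le\sigma^2$. A centered variable bounded by $\sigma$ is $\sigma$-subgaussian. The parameters add for arbitrary sums, and their squares add for conditionally subgaussian increments.

For an array $M=(M_{it})$ with $1\le i\le N$, let $\gamma(M)$ be the infimum of $\sup_i\|v_i\|\sup_t\|w_t\|$ over Hilbert space representations $M_{it}=\langle v_i,w_t\rangle$. Direct sums show that $\gamma$ is subadditive, and tensor products show that it is submultiplicative for entrywise products. If the real numbers $u_i$ take at most $N$ values, then
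$$\gamma\big((1\{u_i\le u\})_{i,u}\big)\le C\log(2N).\tag{3.1}$$
Indeed, an initial segment of ranks is a disjoint union of $O(\log 2N)$ dyadic blocks, and each rank lies in $O(\log2N)$ blocks.

We use the following published result.

**THEOREM 3.2** (Kulkarni, Reis and Rothvoss, 2024, Theorem 1). *For Euclidean vectors $v_1,\dots,v_N$ of norm at most one, there are random signs $\epsilon_i$ such that $E\exp\{\langle\sum_{i\le j}\epsilon_iv_i,w\rangle^2/100\}\le2$ for every $j$ and every unit vector $w$.*

Multiply all signs by one independent fair sign. Then $E\epsilon_i=0$, and $\sum_{i\le j}\epsilon_i\langle v_i,w\rangle$ is $C\|w\|$-subgaussian for every $w$.

The next two lemmas combine established devices. These are the factorization norm (Matoušek, Nikolov and Talwar, 2020), ordering by one coordinate (Nikolov, 2017), binary rounding (Lovász, Spencer and Vesztergombi, 1986), and halving (Beck, 1981). Subgaussian halving appears in Dwivedi and Mackey (2024) and Bansal and Jiang (2025).

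**LEMMA 3.3.** *Let $p_i\in[0,1]$ and $u_i\in\mathbb R$ for $i\le N$, and let $\gamma(M)\le\gamma$. There are $\{0,1\}$-valued $B_i$ with $EB_i=p_i$ such that*
$$\sum_i(B_i-p_i)M_{it}1\{u_i\le u\}$$
*is $C\gamma$-subgaussian for all $t,u$. If $N$ is even and all $p_i=\frac12$, we may also require $\sum B_i=N/2$.*

PROOF. Order the indices by $u_i$, and note that $|M_{it}|\le\gamma$. Choose $b$ with $2^b\ge N$, and round each $p_i$ without bias to an adjacent multiple of $2^{-b}$. This contributes a centered term bounded by $\gamma$. Then, for $j=b,\dots,1$, add $\epsilon_i2^{-j}$ to each current value that is an odd multiple of $2^{-j}$. The signs come from Theorem 3.2 applied to the corresponding $v_i$. This step contributes a conditionally $C2^{-j}\gamma$-subgaussian increment, and the final values are 0 or 1.

For the last assertion, apply Theorem 3.2 to the vectors $v_{2i-1}-v_{2i}$ and put $B_{2i-1}=1-B_{2i}=(1+\epsilon_i)/2$. An initial segment splits at most one pair, which contributes a centered term bounded by $\gamma$. ∎

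Below, the arrays are Borel in the data and right continuous in $t$. The admissible laws of $(B_i)$ are therefore specified by countably many Borel conditions and form a nonempty compact set. By the selection theorem for Borel sets with compact sections, they can be chosen measurably in the data.

**LEMMA 3.4.** *Let $\mu$ be a probability measure on a standard Borel space and $U$ a real Borel function. Let $M_t(z)\in[0,1]$ be Borel in $z$ and right continuous in $t$. Suppose $\gamma((M_t(z_i)))\le\gamma$ for every list of at most $2k^2$ points, where $\gamma\ge1$. Then there are random $Z_1,\dots,Z_k$ with $E\sum\delta_{Z_i}=k\mu$ such that $\sum f(Z_i)-k\mu f$ is $C\gamma$-subgaussian for every $f=M_t1\{U\le u\}$.*

PROOF. Choose $J$ with $k\le2^J<2k$, and draw $2^Jk$ independent points from $\mu$. By Hoeffding's lemma, $2^{-J}\sum f(Z_i)-k\mu f$ is 1-subgaussian. Halve the list $J$ times by Lemma 3.3, keeping the points with $B_i=1$. When $2^jk$ points are halved, the normalized sum changes by $2^{1-j}\sum(B_i-\frac12)f(Z_i)$. This is conditionally $C2^{-j}\gamma$-subgaussian. Each step preserves the mean of the normalized empirical measure. ∎

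**THEOREM 3.5.** *Let $\ell\ge2$ and let $\Gamma$ be any group of order $k$.*

*(i) If $Q$ is $\theta$-balanced with $r$ roots, there is a $Q$-preserving $\mathcal G\cong\Gamma$ with*
$$\sup_t\sigma^2_{\mathcal G}(t)\le Ck^{-2}(\log k)^{2\ell-4}\{\log k+\log^2(2r)\}.$$
*In particular, for $r=1$ and every $W$,*
$$v_k(Q,W)\le CW(\mathbb R^\ell)\,k^{-2}(\log k)^{2\ell-3}.$$

*(ii) For every nonatomic $Q$ there is a $Q$-preserving $\mathcal G\cong\Gamma$ with $\sup_t\sigma^2_{\mathcal G}(t)\le Ck^{-2}(\log k)^{2\ell-2}$.*

PROOF. By Theorem 2.3 it suffices to construct designs. For (ii), apply Lemma 3.4 with $U$ the last coordinate and $M_t$ the product of the indicators for the other coordinates. By (3.1) we may take $\gamma=C(\log k)^{\ell-1}$.

For (i), let $z=(\iota,y)$, where $\iota$ is the root containing $x$. Let $q_z$ be the conditional law of $x$ given $z$. After discarding a null set of $z$, we have $q_z(I')\ge\theta q_z(I)$ throughout the tree under $\iota$. In particular $q_z$ has no atoms. For $I$ in that tree put
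$$H(z,I;s)=q_z((-\infty,s]\mid I).$$

*Step 1: a bound without a logarithm.* We claim that, for fixed $I$ and any $z_i$ whose root contains $I$,
$$\gamma\big((H(z_i,I;s))_{i,s}\big)\le C.\tag{3.2}$$
For $s\in I$, follow the chain of descendants of $I$ containing $s$, and let $\mathcal L_s$ be the collection of their left siblings. It contains at most one interval at each depth below $I$. Since the intersection of the chain is $q_z$-null,
$$H(z,I;s)=\sum_{J\in\mathcal L_s}q_z(J\mid I).$$
Let $e(J)$ be the depth of $J$ below $I$, let $\beta=(1-\theta)^{1/4}$, and set
$$v_z=\big(\beta^{-e(J)}q_z(J\mid I)\big)_J,\qquad w_s=\big(\beta^{e(J)}1\{J\in\mathcal L_s\}\big)_J.$$
At depth $e$ we have $\sum_Jq_z(J\mid I)^2\le(1-\theta)^e$. Hence both squared norms are at most $\sum_e\beta^{2e}$. For $s\notin I$, the value of $H$ is 0 or 1 regardless of $z$, which adds at most one to $\gamma$. This proves (3.2).

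*Step 2: the other coordinates.* The array $H(z,\iota;s)$ is the sum of two arrays. One is the indicator that $\iota$ lies to the left of the root containing $s$. The other is block diagonal, with one block for each root. By (3.1) and (3.2), the sum has $\gamma\le C\log(2r)$.

Apply Lemma 3.4 to the law of $z$, with
$$U=y_{\ell-1},\qquad M_t(z)=H(z,\iota;s)\prod_{p\le\ell-2}1\{y_p\le t'_p\}.$$
We obtain $Z_i=(I_i^0,Y_i)$, $1\le i\le k$. We shall assign to each $i$ nested intervals $I_i^j$ of generation $j$, and we put
$$S_j(t)=\sum_iH(Z_i,I_i^j;s)1\{Y_i\le t'\}.$$
By the lemma, $S_0(t)-kF_0(t)$ is $C\log(2r)(\log k)^{\ell-2}$-subgaussian.

*Step 3: the digits of the first coordinate.* Let $I$ be an interval of generation $j$, with children $I'$ and $I''$. Apply Lemma 3.3 to the indices with $I_i^j=I$, taking $p_i=q_{Z_i}(I'\mid I)$, $u_i=Y_{i,\ell-1}$ and
$$M_{it}=\{H(Z_i,I';s)-H(Z_i,I'';s)\}\prod_{p\le\ell-2}1\{Y_{ip}\le t'_p\}.$$
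By (3.1) and (3.2), $\gamma(M)\le C(\log k)^{\ell-2}$. Put $I_i^{j+1}=I'$ if $B_i=1$, and $I_i^{j+1}=I''$ otherwise. Treat different intervals $I$ conditionally independently.

The contribution of $I$ to $S_{j+1}(t)-S_j(t)$ is exactly the sum in Lemma 3.3. It vanishes unless $s\in I$. Thus only one interval contributes, and the increment is conditionally $C(\log k)^{\ell-2}$-subgaussian.

Let $m$ be the least integer with $(1-\theta)^m\le1/k$, so that $m\le C\log k$. Then $S_m(t)-kF_0(t)$ is subgaussian with squared parameter at most
$$C(\log k)^{2\ell-4}\{\log k+\log^2(2r)\}.\tag{3.3}$$

*Step 4: completion.* Draw $X_i$ from $q_{Z_i}(\cdot\mid I_i^m)$, conditionally independently. The measures $\sum_iq_{Z_i}(\cdot\mid I_i^j)\otimes\delta_{Y_i}$ form a martingale with mean $kQ$. Hence $((X_i,Y_i))_i$ is a $Q$-design.

The last increment $D(t)-\{S_m(t)-kF_0(t)\}$ is conditionally centered. Its second moment is at most
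$$E\#\{i:s\in I_i^m\}\le k(1-\theta)^m\le1.$$
Together with (3.3), this proves (i). ∎

**COROLLARY 3.6.** *If $Q$ is $\theta$-balanced and has continuous marginals, there are $k$ points with $\sup_t|D(t)|\le C(\log k)^{\ell-1}$.*

PROOF. Form a grid from the endpoints of the intervals of generation $m$ in the first coordinate and the $j/k$-quantiles in the others, including $\pm\infty$. It has at most $k^C$ points. On this grid the increment of Step 4 vanishes almost surely. So $D(t)$ is $C(\log k)^{\ell-3/2}$-subgaussian there, infinite coordinates being handled by bounded convergence. A union bound gives a realization with $|D|\le C(\log k)^{\ell-1}$ on the grid. By monotonicity, passing to all $t$ adds at most $\ell$. ∎

## 4. Lower Bounds on the Risk, and Examples

Our main lower bound uses a random Riesz product. Such products were brought into discrepancy theory by Halász (1981). Wei (2026) uses a digit filtration for a related lower bound in the plane.

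**THEOREM 4.1.** *Let $\ell\ge2$ and $0<\theta<\frac12$. For every $k\ge2$ there is a $\theta$-balanced $Q$, with a positive density on $[0,1]^\ell$, such that every $k$-tuple in the cube satisfies $\int D^2d\lambda\ge c(\log k)^{2\ell-3}$. Hence*
$$\sup_{Q\ \theta\text{-balanced}}v_k(Q,\lambda)\asymp k^{-2}(\log k)^{2\ell-3}.$$

PROOF. *Step 1: a random prior guess.* Put $d=\ell-1$, $\varepsilon=\min(1-2\theta,\frac12)$ and $K=16^m$, where $m\ge1$ will be chosen later. For $0\le j<m$, let $\mathcal I_j$ be the partition of $[0,1)$ into $4^j$ equal intervals, and let $N_j=K4^{-j}$.

For $\nu\in\{1,2,\dots\}^d$ put $[\nu]=\prod\nu_i$ and $\varphi_\nu(y)=\prod\sqrt2\sin(\pi\nu_iy_i)$. Let $\Lambda_j$ consist of $N_j$ indices with the smallest values of $[\nu]$. We have the elementary count
$$\#\{\nu:[\nu]\le b\}\ge cb(\log b)^{d-1}\qquad(b\ge2).\tag{4.1}$$
Since $\log N_j\asymp m$, it gives $[\nu]\le CN_j/m^{d-1}$ on $\Lambda_j$.

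Let $\zeta=(\zeta_{I\nu})$, indexed by $j<m$, $I\in\mathcal I_j$ and $\nu\in\Lambda_j$, be standard normal. Its dimension is $N=mK$. Define the independent fields
$$\xi_I(y)=N_j^{-1/2}\sum_{\nu\in\Lambda_j}\zeta_{I\nu}\varphi_\nu(y),\qquad I\in\mathcal I_j.$$
By orthonormality and Bessel's inequality, their covariance $\rho_j$ satisfies
$$\rho_j(y,y)\le2^d,\quad\int\rho_j(y,y)\,dy=1,\quad\iint\rho_j^2=N_j^{-1},\quad\iint\rho_j\le N_j^{-1}.\tag{4.2}$$
Let $h_I$ equal $1$ on the middle half of $I$, $-1$ on its outer quarters, and $0$ elsewhere. Put
$$f(x,y)=\prod_I\{1+\varepsilon h_I(x)\sin\xi_I(y)\}.$$
For each $y$ this is a positive probability density in $x$. Its successive dyadic splits have proportions $\frac12$ or $\frac12(1\pm\varepsilon\sin\xi_I(y))$. Thus $f$ defines a $\theta$-balanced $Q$. Let $F_0$ be its df.

*Step 2: test functions.* Let $\tau_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)/|I|$. The functions
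$$\psi_{I\nu}(s,t')=|I|^{1/2}\tau_I'(s)\prod_i\sqrt2\cos(\pi\nu_it'_i)$$
are orthonormal in $L^2(\lambda)$, since the first factors are Haar functions. Define a linear map $T:L^2(\lambda)\to\mathbb R^N$ by
$$(TF)_{I\nu}=(-1)^\ell\pi^d[\nu]N_j^{1/2}|I|^{-3/2}\langle F,\psi_{I\nu}\rangle .$$
Because $N_j/|I|=K$,
$$\|TF\|\le CK^{3/2}m^{-(\ell-2)}\|F\|_2.\tag{4.3}$$
By Fubini's theorem,
$$(TF_0)_{I\nu}=N_j^{1/2}|I|^{-1}\iint\tau_I(x)\varphi_\nu(y)f(x,y)\,dx\,dy.$$

*Step 3: two moments.* With $\kappa=\varepsilon e^{-2^{d-1}}/16$, we claim that
$$E\langle TF_0,\zeta\rangle\ge2\kappa N,\qquad E\|TF_0\|^2\le2N.\tag{4.4}$$
The factors of $f$ are independent with mean one. Also $\int\tau_Ih_I=|I|/8$, and $E\xi\sin\xi=\rho e^{-\rho/2}$ for $\xi\sim N(0,\rho)$. Hence $I\in\mathcal I_j$ contributes
$$\frac{\varepsilon N_j}{8}\int\rho_j(y,y)e^{-\rho_j(y,y)/2}dy\ge2\kappa N_j$$
to the first expectation. Summing over $I$ gives the first inequality.

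The contribution of $I$ to the second expectation is
$$N_j^2|I|^{-2}\iint_{I\times I}\tau_I(x)\tau_I(x')\left[\iint\rho_j(y,y')\,Ef(x,y)f(x',y')\,dy\,dy'\right]dx\,dx'.\tag{4.5}$$
For centered jointly normal $\xi,\xi'$ with covariance $\rho$,
$$|E\sin\xi\sin\xi'|=e^{-(E\xi^2+E\xi'^2)/2}|\sinh\rho|\le\min(1,|\rho|).$$
Let $J\in[j,m-1]$ be the last level at which $x$ and $x'$ share an interval. Later levels involve distinct fields and contribute a factor one. Therefore
$$Ef(x,y)f(x',y')=\prod_{i=0}^J(1+b_i),\qquad |b_i|\le\min\{\tfrac14,|\rho_i(y,y')|\}.$$
By telescoping, this product differs from one by at most $\sum_{i\le J}|\rho_i(y,y')|(5/4)^{J-i}$.

By (4.2) and the Cauchy–Schwarz inequality, $\iint|\rho_i\rho_j|\le2^{i-j}/N_j$. So the bracket in (4.5) is at most
$$N_j^{-1}\Big\{1+\sum_{i\le J}2^{i-j}(5/4)^{J-i}\Big\}\le4\cdot2^{J-j}/N_j.$$
The proportion of pairs in $I\times I$ with $J=j+u$ is at most $4^{-u}$, so $2^{J-j}$ has average at most 2. Since $0\le\tau_I\le\frac12$, expression (4.5) is at most $2N_j$. This proves (4.4).

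*Step 4: counting.* Suppose a finite set $S\subset\mathbb R^N$ satisfies $\operatorname{dist}(TF_0,S)\le\kappa\sqrt N$ for every $\zeta$. Let $w(\zeta)$ be a nearest point of $S$. By (4.4), $E\langle w,\zeta\rangle\ge\kappa N$ and $E\|w\|^2\le4N$. The largest of $|S|$ squared standard normal variables has mean at most $4\log(2|S|)$, whatever their dependence. Thus
$$\kappa N\le(E\|w\|^2)^{1/2}\Big(E\max_{v\in S\setminus\{0\}}\langle v/\|v\|,\zeta\rangle^2\Big)^{1/2}\le4\sqrt{N\log(2|S|)},$$
and so
$$\log(2|S|)\ge\kappa^2mK/16.\tag{4.6}$$

Now let $S$ be the image under $T$ of the empirical dfs of all $k$-tuples from the grid of mesh $K^{-3}$. Then $\log(2|S|)\le Cmk$. Take $m$ least with $K\ge Ak$, where $A=A(\ell,\theta)$ is so large that (4.6) fails. For some $\zeta$ we then have $\operatorname{dist}(TF_0,S)>\kappa\sqrt N$.

By (4.3), this $F_0$ is at $L^2$ distance at least $cm^{\ell-3/2}/K$ from each of those empirical dfs. Moving an arbitrary tuple to the grid changes its empirical df by at most $(\ell K^{-3})^{1/2}$ in $L^2$. If $A$ is large, this is at most half of the preceding distance. Since $K\le16Ak$ and $m\ge c\log k$, the first assertion follows. The second follows from (2.2) and Theorem 3.5(i). ∎

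An upper bound on the density cannot replace balance. The proof adapts the volume argument of Lovász, Spencer and Vesztergombi (1986), and uses the fact that orbits must stay where $Q$ has mass.

**PROPOSITION 4.2.** *For $\ell\ge2$ and all large $k$, some $Q$ with density at most 2 on $[0,1]^\ell$ has $v_k(Q,\lambda)\ge ck^{-2}(\log k)^{2\ell-2}$. Thus Theorem 3.5(ii) is sharp.*

PROOF. Let $B=[0,\frac12]^\ell$, $N=\lfloor k^{1/(3\ell+1)}\rfloor$, and $e_z=1\{z\le\cdot\}\in L^2(B)$. For $Z$ uniform on $B$, the operator $E(e_Z\otimes e_Z)$ has kernel $2^\ell\prod\min(s_i,t_i)$. Its eigenvalues are a constant times $\prod(2\nu_i-1)^{-2}$. By (4.1) in dimension $\ell$, the $j$th largest is at least $cj^{-2}(\log j)^{2\ell-2}$.

The mean squared distance of $e_Z$ from any subspace of dimension less than $N$ is at least the sum of the eigenvalues from the $N$th onward. We can therefore choose $z_1,\dots,z_N\in B$ successively so that each $e_{z_i}$ is at distance at least
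$$\delta=cN^{-1/2}(\log N)^{\ell-1}$$
from the span of its predecessors. The parallelepiped $\{\sum p_ie_{z_i}:p\in[0,1]^N\}$ then has volume at least $\delta^N$.

There are at most $8^N$ combinations of the $e_{z_i}$ with nonnegative integer coefficients of sum at most $2N$. An $N$-dimensional ball of radius $b$ has volume at most $(Cb/\sqrt N)^N$. Hence, for some $p$, the function $\sum p_ie_{z_i}$ is at distance at least $c(\log N)^{\ell-1}$ from all these combinations.

Let $Q$ spread mass $p_i/k$ uniformly over a cube in $B$ of side $N^{-3}$ containing $z_i$. Spread the remaining mass uniformly over $[0,1]^\ell\setminus B$. The density is at most $N^{3\ell+1}/k\le1$ on $B$, and at most $4/3$ elsewhere.

By Markov's inequality, with probability at least $\frac12$ a $Q$-design has at most $2N$ points in $B$, all lying in the small cubes. Move these points, and the mass of $Q$ in $B$, to the corresponding $z_i$. This changes $D$ by at most $3N(\ell N^{-3})^{1/2}$ in $L^2(B)$. Points and mass outside $B$ do not affect $D$ on $B$. Hence $E\int D^2d\lambda\ge c(\log k)^{2\ell-2}$ for large $k$, and (2.2) applies. ∎

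For an individual prior guess we use the bound of Roth (1954), extended to nonuniform measures by Chen (1985). We include the argument for the form needed here.

**PROPOSITION 4.3.** *Suppose $Q$ is nonatomic, and both $Q$ and $W$ dominate a positive multiple of Lebesgue measure on some common cube. Then $v_k(Q,W)\ge c(Q,W)k^{-2}(\log k)^{\ell-1}$.*

PROOF. Rescale the cube to $[0,1]^\ell$ and fix any $k$ points. The dyadic boxes $B=\prod I_i$ with volume in $(1/(4k),1/(2k)]$ have at least $c(\log k)^{\ell-1}$ shapes. At least half of the boxes of each shape contain none of the points. For such a box, the normalized Haar coefficient of $D$ has modulus
$$k|B|^{1/2}\int\prod_i\tau_{I_i}(x_i)\,dQ(x)\ge ck|B|^{3/2}.$$
By Bessel's inequality, each shape contributes a constant to $\int D^2d\lambda$. ∎

**EXAMPLE 4.4.** Let $\ell=2$ and $W=\lambda$, and let $Q$ have any density on the square that is bounded above and away from zero. Theorem 3.5 and Proposition 4.3 give $v_k\asymp k^{-2}\log k$. For fixed $a$ and $n\ge1$, the supremum of the risk ratio (2.1) over groups of order $k$ is therefore of order $k^2/\log k$.

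**EXAMPLE 4.5.** Let $Q$ be a nondegenerate normal law on $\mathbb R^\ell$, $\ell\ge2$, and allow constants to depend on $Q$ and $W$. Choose $b=C\sqrt{\log k}\ge1$ so that the mass $\delta$ outside $[-b,b]^\ell$ is at most $k^{-2}$. Let $Q'$ be $Q$ conditioned on this cube.

On the cube, the derivative of the log density in $x$ is $O(b)$. Split $[-b,b]$ into $r=O(b^2)$ intervals of length at most $1/b$, and bisect these repeatedly, extending the outermost intervals to $\pm\infty$. This shows that $Q'$ is $\theta$-balanced with $r$ roots, with $\theta$ independent of $k$.

With probability $1-\delta$ use the design of Theorem 3.5 for $Q'$. Otherwise take $k$ independent points from $Q$ conditioned on the complement of the cube. The result is a $Q$-design. Its mean squared discrepancy is at most twice that of the $Q'$-design, plus 3. Since $\log^2(2r)\le C\log k$, bound (1.1) holds.

For $\ell=2$, and $W$ uniform on a square or nondegenerate normal, Proposition 4.3 now gives $v_k\asymp k^{-2}\log k$ for every fixed correlation in $(-1,1)$.

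**EXAMPLE 4.6.** For comparison, let $\ell=1$ and let $W=Q$ be continuous, as in Example 4.5 of Hannum and Hollander. An integer-valued variable with mean $ku$ has variance at least $\{ku\}(1-\{ku\})$, where braces denote fractional part. The design $F_0^{-1}((U+i-1)/k)$, $1\le i\le k$, with $U$ uniform on $(0,1)$, attains this bound for every $u=F_0(t)$. Integrating gives
$$v_k=1/(6k^2)=V_1/k^2.$$

For symmetric $Q$, reflection also attains the bound, so it is a best group of order two. Its risk ratio (2.1) is $1+3n(a+1)/\{a(a+n)\}$. This differs from expression (4.7) of their report. The ratio must be unbounded as $a\to0$, because one observation then reveals the symmetric distribution while Ferguson's estimator misses the reflected atom.

## References

Aistleitner, C., Bilyk, D. and Nikolov, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127.

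Bansal, N. and Jiang, H. (2025). Quasi-Monte Carlo beyond Hardy–Krause. *Proc. SODA 2025.*

Beck, J. (1981). Balanced two-colorings of finite sets in the square I. *Combinatorica* **1** 327–335.

Bilyk, D., Neumayer, S. and Ullrich, T. (2026). The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.

Blei, R., Gao, F. and Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* **135** 4009–4018.

Chen, W. W. L. (1985). On irregularities of distribution and approximate evaluation of certain functions. *Quart. J. Math. Oxford* **36** 173–182.

Dalal, S. R. (1979). Dirichlet invariant processes and applications to nonparametric estimation of symmetric distribution functions. *Stochastic Process. Appl.* **9** 99–107.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.* **25**.

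Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory* **2** 79–94. Academic Press.

Hannum, R. and Hollander, M. (1981). Robustness of Ferguson's Bayes estimator of a distribution function. FSU Statistics Report M595.

Hickernell, F. J. (1996). The mean square discrepancy of randomized nets. *ACM Trans. Model. Comput. Simul.* **6** 274–296.

Kulkarni, J., Reis, V. and Rothvoss, T. (2024). Optimal online discrepancy minimization. *Proc. STOC 2024.* arXiv:2308.01406.

Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* **7** 151–160.

Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.* arXiv:1408.1376.

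Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* **63**. arXiv:1701.05532.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* **1** 73–79.

Ullrich, M. (2026). Discrepancy and numerical integration for the worst measure. arXiv:2611.37951.

Wei, Z. (2026). Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.

Wengiel, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.
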